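# John's Theorem for Simplices without a Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Paes Leme and Schneider (2020) showed that, given a linear optimization oracle for a set $X\subseteq\mathbb R^d$, one can find in polynomial time a simplex $T$ with vertices in $X$ such that a translate of $-4dT$ contains $X$. As a consequence, a linear function on $X$ can be reconstructed from a costly zero order oracle at cost $O(d\cdot c(\varepsilon/d))$.

We give a simpler proof. Both the original argument and the shorter one through barycentric spanners need a separate lemma showing that some starting simplex has approximately maximum volume. We remove this lemma. Our algorithm has the desired containment from the beginning and moves the vertices into $X$ one at a time. The containment itself then bounds the running time.

## 1. Introduction

When precise measurements are expensive, it matters where we measure. A linear function is determined by its values on any basis, but a poorly chosen basis magnifies the measurement errors. If only the points of a given set can be measured, we must look for a good basis inside that set.

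**Oracle model** We use the model of Paes Leme and Schneider (2020). The set $X\subseteq\mathbb R^d$ need not be convex. It is given by an *optimization oracle*, which returns a maximizer of $\langle w,x\rangle$ over $X$ for any $w$. In particular $X$ is bounded, and two calls maximize $|\langle w,x\rangle|$. An unknown linear function $f$ is given by a *zero order oracle*, which charges $c(\delta)$ to report $f(x)$ within $\delta$ at a point $x\in X$. Scaling $\delta$ by a constant is assumed to change $c(\delta)$ by at most a constant factor.

**Learning task** We must output a function $\hat f$ that is within $\varepsilon$ of $f$ everywhere on $X$, while paying as little as possible.

**Main Results and Techniques** We reprove Theorems 2 and 3 of Paes Leme and Schneider (2020).

**Theorem 1** *For any set $X\subseteq\mathbb R^d$ given by an optimization oracle, one can find in polynomial time a simplex $T$ with vertices in $X$ such that a translate of $-4dT$ contains $X$.*

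**Theorem 2** *For any such $X$, a linear function can be reconstructed on $X$ within $\varepsilon$ in polynomial time and at cost $O(d\cdot c(\varepsilon/d))$.*

The algorithm is deterministic. Its numbers of arithmetic operations and oracle calls are polynomial in $d$ alone.

Like earlier algorithms, ours replaces a vertex whenever this more than doubles the volume. The difficulty is to bound the number of replacements. If $X$ and the starting simplex already lie in a $4d$-fold dilation of a simplex with the starting volume, the bound is immediate: the volume can double at most $d\log_2(4d)$ times. We arrange to run the local search only in this situation. We start from a huge simplex, for which the containment is trivial, and restore the containment each time we force one more vertex into $X$.

### 1.1. Related Work

The existence of $T$ follows from a classical maximum volume argument, the one behind Auerbach's lemma. It gives the factor $-d$, and also $d+2$ (Lassak, 2011; Lu, 2020), but no efficient algorithm. Paes Leme and Schneider (2020) use local search. They obtain a starting simplex of approximately maximum volume from the John ellipsoid of $\mathsf{Conv}(X)$.

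The closest work is the barycentric spanner algorithm of Awerbuch and Kleinberg (2008, Proposition 2.5). Together with Lemma 4(i) below, it is the simplest earlier route to Theorem 1 that we know. Affine versions appear in Plevrakis and Hazan (2020) and Wei (2026). That algorithm greedily replaces all $d$ vectors of an auxiliary basis by points of $X$, and then runs local search. The main step of its analysis shows that the greedy basis has determinant within $d^{O(d)}$ of the maximum. This takes a linear functional for each greedy step, a triangularity argument, and a bound on determinants with bounded entries. Bhaskara et al. (2023) likewise rely on an approximation guarantee for a greedy start. For rational polytopes one can instead bound the number of replacements in terms of the bit length, as in Jin and Mao (2026, Lemma 6.7), but this gives no bound for a general set $X$.

The auxiliary basis and both kinds of replacement that we use are due to Awerbuch and Kleinberg. Alternating greedy steps with local search is also an old device, used by Gu and Eisenstat (1996) for rank-revealing QR factorization with an analysis through singular values. Our contribution is the termination argument in Lemma 6. It shows that once the steps alternate, no analysis of a greedy basis is needed. The two facts that prove existence (Lemma 4) then also prove the running time.

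## 2. Warm up: covering bases

**Notation** For a basis $B=(v_1,\dots,v_d)$ of $\mathbb R^d$, write $x=\sum_i a_i(x)v_i$. We associate with $B$ a simplex and a box:
$$T(B)=\mathsf{Conv}(0,v_1,\dots,v_d),\qquad Q(B)=\{x:\ |a_i(x)|\le 2\text{ for all } i\}.$$
We use the same notation for bases of a subspace.

**Definition 3 (Covering basis)** *A basis $B$ covers $X$ if $X\subseteq Q(B)$. Its vectors need not belong to $X$.*

A covering basis whose vectors do belong to $X$ is a 2-approximate barycentric spanner. All the geometry we need is in the next lemma.

**Lemma 4** *Let $B=(v_1,\dots,v_d)$ be a basis and let $q=2\sum_i v_i$.*

*(i) $T(B)\subseteq Q(B)\subseteq q-4d\,T(B)$.*

*(ii) Replacing $v_i$ by $x$ multiplies the volume of $T(B)$ by $|a_i(x)|$.*

**Proof** The simplex $T(B)$ consists of the points whose coordinates are nonnegative and sum to at most $1$, so it lies in $Q(B)$. If $x\in Q(B)$, then all $d$ coordinates of $q-x$ lie in $[0,4]$, so $q-x\in 4d\,T(B)$.

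For (ii), the facet opposite $v_i$ lies in the hyperplane $a_i=0$, and $x$ is $|a_i(x)|$ times as far from this hyperplane as $v_i$ is. ■

A covering basis of points that can be queried also solves the learning task.

**Lemma 5** *Let $u\in X$, and let $v_1,\dots,v_r\in X-u$ be a basis of $\operatorname{span}(X-u)$ that covers $X-u$. Then $f$ can be reconstructed within $\varepsilon$ at cost at most $(d+1)\,c(\varepsilon/(4d+1))$.*

**Proof** Query $u,u+v_1,\dots,u+v_r$ with accuracy $\delta=\varepsilon/(4d+1)$, and call the answers $y_0,\dots,y_r$. Set
$$\hat f(x)=y_0+\sum_i a_i(x-u)\,(y_i-y_0).$$
With exact answers this would equal $f(x)$. The error on $X$ is therefore at most $\delta+r\cdot2\cdot2\delta\le\varepsilon$. ■

## 3. Moving the basis into $X$

The algorithm has one round for each position $k$ of the basis. The coordinates $a_i$ always refer to the current basis.

> **Round $k$.**
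>
> 1. Replace $v_k$ by a point $x\in X$ that maximizes $|a_k(x)|$.
> 2. While $|a_i(y)|>2$ for some $i$ and some $y\in X$, replace $v_i$ by $y$.

**Lemma 6** *Suppose that $X$ spans $\mathbb R^d$ and a round starts with a covering basis. Then it ends with a covering basis, after at most $d\log_2(4d)$ replacements in Step 2.*

**Proof** Let $B=(v_1,\dots,v_d)$ be the starting basis and $x$ the point chosen in Step 1. Let $t=a_k(x)$ be its $k$-th coordinate in $B$. Since $X$ spans $\mathbb R^d$, we have $t\ne0$.

Let $B_0$ be $B$ with $v_k$ rescaled to $tv_k$. This rescaling puts the $k$-th coordinate of every point of $X$ in $[-1,1]$ and changes no other coordinate. Hence $B_0$ covers $X$. By Lemma 4(ii), the simplex obtained in Step 1 has the same volume as $T(B_0)$.

From then on, each vertex of the current simplex is a point of $X$ or a vertex of $T(B_0)$. The current simplex thus stays in the convex set $Q(B_0)$, and by Lemma 4(i) its volume never exceeds $(4d)^d\,\mathsf{Vol}(T(B_0))$. Each replacement in Step 2 more than doubles the volume, so there are at most $d\log_2(4d)$ of them. The stopping condition says exactly that the final basis covers $X$. ■

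**Theorem 7 (Restatement of Theorem 1)** *For any set $X\subseteq\mathbb R^d$ given by an optimization oracle, one can find in polynomial time a simplex $T$ with vertices in $X$ such that a translate of $-4dT$ contains $X$.*

**Proof** Obtain a point of $X$ from the oracle and translate it to the origin. Suppose first that $X$ now spans $\mathbb R^d$. Compute $R=1+\max_{x\in X}\|x\|_\infty$ with $2d$ calls. The basis $(Re_1,\dots,Re_d)$ covers $X$. Starting from it, run rounds $1,\dots,d$.

Every position is replaced at least once, and only points of $X$ are ever inserted. The final basis $B$ therefore lies in $X$, and it covers $X$ by Lemma 6. So $T=T(B)$ has its vertices in $X$, and $X\subseteq q-4dT$ by Lemma 4(i). There are $O(d^2\log(4d))$ replacements in all. Finding a replacement, or checking that a round is over, takes one matrix inversion and at most $2d$ oracle calls.

The spanning assumption was used only to ensure $t\neq0$. If $t=0$ in round $k$, then $X$ lies in the span of the other basis vectors, which still cover it. In that case delete $v_k$ and run the remaining rounds in this subspace. We finish in some dimension $r\le d$ with $X\subseteq q-4rT$. This set lies in $q-4dT$ because $0\in T$. ■

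**Corollary 8 (Restatement of Theorem 2)** *A linear function can be reconstructed on $X$ within $\varepsilon$ in polynomial time and at cost $O(d\cdot c(\varepsilon/d))$.*

**Proof** Apply Lemma 5 to the point moved to the origin and the final basis above. ■

Since $Q(B)=-Q(B)$, a translate of $+4dT$ contains $X$ as well. Also, every vector in the algorithm's basis is either some $Re_i$ or a difference of two oracle answers. So if the answers are rational with at most $L$ bits, the bit complexity is polynomial in $d$ and $L$.

## 4. Number of oracle calls

The proofs of both theorems are complete. They give $O(d^3\log d)$ calls to the optimization oracle, whereas Awerbuch and Kleinberg need $O(d^2\log d)$. For readers interested in the exponent, we check that our algorithm meets their bound too. We assume that Step 2 takes a point $y$ maximizing $|a_i(y)|$ for the chosen $i$, which is what the oracle supplies.

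**Lemma 9** *Suppose that $0\in X$ and $X$ spans $\mathbb R^d$. Then the $d$ rounds make at most $3d+\log_2 d!$ replacements in total.*

**Proof** Let $I$ be the set of positions replaced so far. Let $\mu$ be the $|I|$-dimensional volume of
$$P=\{(a_j(z))_{j\in I}: z\in\mathsf{Conv}(X)\},$$
with $\mu=1$ initially. Replacing $v_i$ by $y$ first divides the $i$-th coordinate by $t=a_i(y)$. It then subtracts multiples of that coordinate from the others, which is a shear and preserves volume.

If $i\notin I$, the new set $P$ is a shear of a subset of $P\times[-1,1]$, so $\mu$ at most doubles. This happens $d$ times. If $i\in I$, then $\mu$ is divided by $|t|$. Here $|t|\ge1$ because $v_i\in X$, and $|t|>2$ in Step 2.

At the end $\mathsf{Conv}(X)\supseteq T(B)$, so $\mu\ge1/d!$. Hence Step 2 makes at most $d+\log_2d!$ replacements with $i\in I$. There are at most $2d$ other replacements. ■

## 5. Open Problems

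Our algorithm may spend $2d$ oracle calls to find a single replacement. We do not know whether this can be avoided.

**Question 1** *Can a simplex as in Theorem 1, with any dilation factor of order $d$, be found with $d\cdot\mathrm{polylog}(d)$ calls to the optimization oracle?*
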